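# Gaps That Dynamic Inequality Generation Cannot Close

Claude

*Autonomous unpublished manuscript*

**Abstract** The dynamic inequality generation scheme of Ghaddar, Vera, and Anjos strengthens the relaxation of a polynomial program by repeatedly adding inequalities of a fixed degree $r$, each with a sum-of-squares certificate of degree $r+2$. We ask what bound it can reach when the inequalities are unlimited in number and chosen in the best possible way. We show that a gap can remain when the objective also has degree $r$. For $r=2$ and linearly described polytopes, the limit is exact for all quadratic objectives on the $n$-cube if and only if $n\le 2$, and on the simplex with $m$ vertices if and only if $m\le 4$. In particular, the triangle inequality on the 3-cube is not a limit of generated inequalities. Still for $r=2$, an objective is free of gaps on all polytopes exactly when it is convex or concave, and under all explicitly bounded quadratic constraints exactly when it is concave. For $r\ge3$, every indecomposable objective of degree $r$ in two or more variables has a gap under some explicitly bounded quadratic constraints. The degree threshold is sharp: under explicitly bounded constraints, objectives of degree below $r$ have no gap.

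**Keywords** Polynomial programming · Quadratic programming · Semidefinite programming · Inequality generation · Cutting plane closure

## 1 Introduction

Lower bounds for polynomial programs are commonly obtained from sum-of-squares (SOS) certificates, following Lasserre [14] and Parrilo [18]. By a theorem of Putinar [19], these bounds tend to the optimal value when the constraints include a ball. However, the degree of the certificates has to grow, and the resulting semidefinite programs soon become too large.

Ghaddar, Vera, and Anjos [9] proposed to fix the degree and reuse what has already been certified. Their general dynamic inequality generation scheme, DIGS-A, finds an inequality of degree $r$ with a certificate of degree $r+2$, appends it to the constraints, and repeats. By default $r$ is the degree of the program. They observed that a variant of the scheme can halt early because nothing cuts off the current dual solution [9, Example 5]. This leaves open whether a better choice of inequalities, or more of them, always recovers the optimal value.

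Related methods suggest that it should. The procedure of Lovász and Schrijver [16] reaches the convex hull of a binary program. Kojima and Tunçel [13] proved that successive convex relaxations converge to the convex hull of a compact quadratically constrained set, and Kojima and Takeda [12] bounded the number of iterations. The hierarchies of Lasserre, Toh, and Yang [15] and of Ahmadi, Dash, Hua, and Stellato [1] converge with semidefinite blocks of fixed size. These methods multiply inequalities together or use disjunctions, and products are also allowed in the dynamic proof systems of Grigoriev, Hirsch, and Pasechnik [10] and of Fawzi, Malinowski, Fawzi, and Fawzi [8]. DIGS-A multiplies only by squares. Failure of convergence is known for hierarchies that shrink the SOS cone, see Josz [11], but we know of no such result for the totality of inequalities that DIGS-A can generate.

In this paper, we show that this totality can leave a gap on very small problems. For example, with $r=2$ there is a $\gamma>0$ such that no run of the scheme on $[-1,1]^3$ certifies
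$$x_1x_2+x_1x_3+x_2x_3\ge -1-\gamma,$$
although the minimum is $-1$. On cubes and simplices, unlimited quadratic inequality generation is exact only in the dimensions where a single semidefinite relaxation with pairwise products of constraints is already exact, by Diananda [6] and Anstreicher and Burer [2].

The remainder of this section defines the limit of the scheme. Section 2 gives univariate programs with arbitrarily large gaps (Theorem 1), a general criterion for a gap (Theorem 2), and its consequences for $r\ge3$ (Theorem 3). Section 2.4 shows that the hypothesis $\deg f=r$ is necessary (Theorem 4). Section 3 settles the quadratic case for cubes, for simplices, and for each fixed objective (Theorems 5, 6 and 7).

### 1.1 Polynomial Programming and Inequality Generation

Let $\mathbf R_k[x]$ be the space of real polynomials of degree at most $k$ in $n$ variables, and let $\mathcal P_k(X)$ be the cone of those that are non-negative on $X$. Fix $r\ge2$ (written $r_0$ in [9]). For $f\in\mathbf R_r[x]$ and a finite set $G\subset\mathbf R_r[x]$, consider
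$$\rho=\inf\{f(x):x\in S\},\qquad S=\{x\in\mathbb R^n: g(x)\ge0\ \ \forall g\in G\}\neq\emptyset .$$

For any set $H$ of polynomials, $\mathcal K^k_H$ is the cone of finite sums of terms $qh^2$ with $q\in H\cup\{1\}$ and $\deg(qh^2)\le k$. A *run* starts from $G_0=G$ and computes
$$\nu_s=\sup\{\lambda: f-\lambda\in\mathcal K^r_{G_s}\},\qquad G_{s+1}=G_s\cup\{p_s\},\qquad p_s\in\mathcal K^{r+2}_{G_s}\cap\mathbf R_r[x].$$
DIGS-A [9, Algorithm 2] chooses $p_s$ to cut off a dual optimal solution. We allow any choice. For odd $r$, the authors of [9] also use certificates of degree $r+1$, and our negative results apply to that version a fortiori.

### 1.2 The Limit of the Scheme

Call $Q\subseteq\mathbf R_r[x]$ *stable* if $\mathcal K^{r+2}_Q\cap\mathbf R_r[x]\subseteq Q$. A stable set is a convex cone containing 1. Let $\mathcal D_G$ be the smallest stable set containing $G$, and put
$$\nu_\infty(f,G)=\sup\{\lambda:f-\lambda\in\mathcal D_G\}\le\rho .$$
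The limit is *exact* if equality holds. Otherwise there is a *gap*.

**Lemma 1**
1. *$\nu_\infty(f,G)$ is the supremum of $\nu_s$ over all runs and all $s$.*
2. *$\nu_\infty(f,G)\le\nu_\infty(f\circ L,G\circ L)$ for every affine map $L$ into $\mathbb R^n$.*

*Proof* The polynomials occurring in finite runs lie in every stable set containing $G$. They form a stable set themselves, because runs can be concatenated. Hence $\mathcal D_G$ is the union of the cones $\mathcal K^r_{G_s}$ over all runs, which gives part 1. For part 2, the set $\{p\in\mathbf R_r[x]:p\circ L\in\mathcal D_{G\circ L}\}$ is stable and contains $G$. □

We call $G$ *explicitly bounded* if $R^2-\|x\|^2\in\mathcal D_G$ for some $R>0$. Putinar's theorem then applies, so Lasserre's hierarchy converges.

Polytopes are always described by linear inequalities. By Farkas' lemma, the cone $\mathcal D_G$ of a polytope $P$ contains $\mathcal P_1(P)$. It is therefore independent of the description, and we write $\nu_\infty(f,P)$. If $v$ is affine and $|v|\le1$ on $P$, then
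$$2(1-v^2)=(1+v)(1-v)^2+(1-v)(1+v)^2\in\mathcal D_G. \tag{1}$$
In particular, polytopes are explicitly bounded. We say that $P$ is a *section* of a polytope $P'$ if $P=L^{-1}(P')$ for an injective affine map $L$.

**Lemma 2** *If some objective of degree at most $r$ has a gap on a section of $P'$, then some such objective has a gap on $P'$. A full-dimensional polytope with at most $m$ facets is a section of the simplex with $m$ vertices and of the $m$-cube.*

*Proof* Let $f$ have a gap on $P=L^{-1}(P')$, and let $\pi$ be an affine left inverse of $L$. Put $F_\kappa(x)=f(\pi x)+\kappa\|x-L\pi x\|^2$. Lemma 1 gives $\nu_\infty(F_\kappa,P')\le\nu_\infty(f,P)$ for all $\kappa$, whereas $\min_{P'}F_\kappa\to\min_Pf$ as $\kappa\to\infty$ by compactness.

For the second claim, scale the facet inequalities $\ell_i\ge0$ so that $\sum_i\ell_i=1$, and pad the list with zeros. Use $\ell_1,\dots,\ell_m$ as barycentric coordinates in the simplex, or as coordinates in $[0,1]^m$. □

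## 2 Gaps for General Polynomial Programs

To prove that there is a gap, we construct a stable cone that contains $G$ and excludes $f-\lambda$ for some $\lambda<\rho$.

### 2.1 A Univariate Example

**Theorem 1** *Let $r=2$ and let $k\ge1$ be an integer. For the program*
$$\min\ x^2\quad\text{s.t.}\quad (x-j)^2\ge1\ \ (j=-k,\dots,k),\qquad x^2\le(k+5)^2,$$
*we have $\nu_0=\nu_\infty=1$ and $\rho=(k+1)^2$.*

*Proof* Here $S=\{k+1\le|x|\le k+5\}$, which gives $\rho$. The constraint with $j=0$ gives $\nu_0\ge1$. Write $\bar q(a)=\frac12(q(a-1)+q(a+1))$ and let
$$Q=\{q\in\mathcal P_2(S):\ \bar q(a)\ge0\text{ for }|a|\le k+4\}.$$
Then $G\cup\{1\}\subset Q$, and $x^2-\lambda\in Q$ forces $\lambda\le1$. It remains to show that $Q$ is stable.

Let $p\in\mathcal K^4_Q\cap\mathbf R_2[x]$. Clearly $p\ge0$ on $S$, and so $\bar p(a)\ge0$ for $k+2\le|a|\le k+4$. For $|a|\le k+2$, define
$$E(u)=\tfrac45u(a)+\tfrac1{10}u(a+\sqrt5)+\tfrac1{10}u(a-\sqrt5).$$
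Its values on $(x-a)^i$, $i=0,\dots,4$, are $1,0,1,0,5$. Hence $E(p)=\bar p(a)$. For a quadratic $q$ and $\alpha^2+\beta^2=1$, expanding both sides shows that
$$E\big(q\cdot(\alpha+\beta(x-a))^2\big)=\tfrac{1+\alpha}2\,\bar q(a+2\beta)+\tfrac{1-\alpha}2\,\bar q(a-2\beta).$$
The right side is non-negative for $q\in Q$. Since $E$ is also non-negative on squares, it is non-negative on $\mathcal K^4_Q$. Thus $\bar p(a)\ge0$. □

### 2.2 A Criterion for a Gap

The preceding proof moves a functional by translation and gives it a large fourth moment. To handle convex feasible sets and higher degrees, we replace translation by exponential tilting. Reweighting by squares is familiar from Barak, Kothari, and Steurer [3], and successive small tilts from Eldan's stochastic localization [7]. Here we use tilts of a signed measure to construct stable cones.

Let $X\subset\mathbb R^n$ be compact, and let $W\subseteq X$ be a ball with center $w$. Let $\omega$ be a positive multiple of Lebesgue measure on $W$, and put $\tau=\omega-\delta_w$, where $\delta_w$ is the Dirac measure. Given a finite positive measure $\mu$ on $X$ and $\epsilon>0$, set
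$$\Lambda=\mu+\epsilon\tau,\qquad \Lambda_\theta(p)=\int p(x)\,e^{\theta^T(x-w)}\,d\Lambda(x),$$
$$Q(X,\Lambda)=\{q\in\mathcal P_r(X):\ \Lambda_\theta(q)\ge0\ \ \forall\theta\in\mathbb R^n\}.$$
The subscript $\theta$ has the same meaning for other measures, and we omit it when $\theta=0$.

**Lemma 3** *Let $Q=Q(X,\Lambda)$, and suppose $\|x-w\|\le D$ on the supports of $\mu$ and $\omega$.*
1. *There is a $T$, depending only on $\omega$ and $r$, such that $\Lambda_\theta\ge0$ on $\mathcal P_r(X)$ whenever $\|\theta\|\ge T$.*
2. *For $q\in Q$, all $\theta$, and $\|\beta\|\le1/(2D)$,*
$$\Lambda_\theta\big(q\cdot(1+\beta^T(x-w))^2\big)\ge-2\epsilon D^2q(w)\|\beta\|^2 .$$
3. *Suppose that $1\in Q$ and that a linear functional $N'$ on $\mathbf R_{r+2}[x]$, vanishing on $\mathbf R_r[x]$, satisfies*
$$\Lambda_\theta(qh^2)+N'(qh^2)\ge0\qquad\text{for }\|\theta\|\le T,\ q\in Q,\ \deg(qh^2)\le r+2. \tag{2}$$
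*Then $Q$ is stable.*

*Proof*
1. Let $b$ be the radius of $W$. For a unit vector $u$, the ball of radius $b/4$ about $w+\frac34bu$ lies in $W$, and $u^T(x-w)\ge b/2$ on it. The $\omega$-integral of $|q|$ over this ball is a norm on $\mathbf R_r[x]$ that depends continuously on $u$. It is therefore at least $c|q(w)|$, with $c>0$ independent of $u$. Taking $u=\theta/\|\theta\|$ gives $\omega_\theta(q)\ge ce^{b\|\theta\|/2}q(w)$ for $q\in\mathcal P_r(X)$. So $\tau_\theta(q)\ge0$ for large $\|\theta\|$.

2. For $|t|\le1$ we have $(1+t)e^{-t}\ge1-t^2$, and hence $(1+t)^2\ge(1-2t^2)e^{2t}$. Put $\kappa=1-2D^2\|\beta\|^2>0$ and $\sigma=\mu+\epsilon\omega$. Since $q\in Q$,
$$\sigma_\theta\big(q\cdot(1+\beta^T(x-w))^2\big)\ge\kappa\,\sigma_{\theta+2\beta}(q)\ge\kappa\epsilon\, q(w).$$
Now subtract $\epsilon q(w)$.

3. Any $p\in\mathcal K_Q^{r+2}\cap\mathbf R_r[x]$ is non-negative on $X$ and has $N'(p)=0$. Thus $\Lambda_\theta(p)\ge0$, by (2) if $\|\theta\|\le T$ and by part 1 otherwise. □

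Let $f\in\mathcal P_r(X)$ have degree $r$, and let $Z\subseteq X$ be a non-empty closed set of zeros of $f$. A pair $(q,h)$ of non-zero polynomials is *tight* if $q\in\mathcal P_r(X)$, $\deg(qh^2)\le r+2$, and $qh$ vanishes on $Z$. It is *trivial* if $q$ is a scalar multiple of $f$ and $h$ is constant.

**Theorem 2** *Let $X$ be compact with non-empty interior, and let $f$ and $Z$ be as above. Suppose that a linear functional $N$ on $\mathbf R_{r+2}[x]$ vanishes on $\mathbf R_{r+1}[x]$ and satisfies $N(qh^2)>0$ for every non-trivial tight pair. Then there is a $\gamma>0$ such that $\nu_\infty(f,G)\le-\gamma$ for all $G\subseteq\mathcal P_{r-1}(X)$.*

*Proof* Choose $W$ with $f(w)>0$, and choose $\omega$ so small that $\tau(f)<0$. Let $\mu$ have support $Z$. Put $\Lambda^j=\mu+j^{-2}\tau$ and $Q_j=Q(X,\Lambda^j)$.

No non-zero $q\in\mathcal P_{r-1}(X)$ vanishes on $Z$, because $(q,1)$ would be a non-trivial tight pair with $N(q)=0$. By compactness, $\mu_\theta(q)$ is bounded away from zero for such $q$ of unit norm and $\|\theta\|\le T$. Together with part 1 of Lemma 3, this gives $\mathcal P_{r-1}(X)\subseteq Q_j$ for large $j$.

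We claim that (2) holds with $N'=N/j$ for all large $j$. Otherwise, for infinitely many $j$ there are $\|\theta_j\|\le T$ and unit-norm polynomials $q_j\in Q_j$ and $h_j$, with $\deg(q_jh_j^2)\le r+2$, such that
$$\Lambda^j_{\theta_j}(q_jh_j^2)+\tfrac1jN(q_jh_j^2)<0. \tag{3}$$
Pass to a subsequence on which $(\theta_j,q_j,h_j)\to(\theta,q,h)$. Multiplying (3) by $j$ gives
$$j\,\mu_{\theta_j}(q_jh_j^2)+N(q_jh_j^2)\le O(1/j).$$
The first term is non-negative and the second is bounded. Hence $\mu_\theta(qh^2)=0$ and $N(qh^2)\le0$. So $(q,h)$ is tight, and it must be trivial. That is, $q$ is a positive multiple of $f$ and $h$ is constant.

For large $j$ we therefore have $\deg q_j=r$ and $\deg h_j\le1$. After rescaling, $h_j=1+\beta_j^T(x-w)$ with $\beta_j\to0$. Each pair $(f,\beta^Tx)$ with $\beta\ne0$ is tight and non-trivial, so the form $\beta\mapsto N(f\cdot(\beta^Tx)^2)$ is positive definite. By continuity,
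$$N(q_jh_j^2)=N\big(q_j\cdot(\beta_j^Tx)^2\big)\ge c\|\beta_j\|^2$$
for some $c>0$ and all large $j$. By part 2 of Lemma 3, the left side of (3) is at least $(c/j-O(j^{-2}))\|\beta_j\|^2\ge0$. This contradiction proves the claim.

Fix a large $j$. Then $Q_j$ is stable and contains $\mathcal P_{r-1}(X)$, and $\Lambda^j(1)>0$. If $f-\lambda\in Q_j$, then
$$\lambda\le\Lambda^j(f)/\Lambda^j(1)=j^{-2}\tau(f)/\Lambda^j(1)<0 .\qquad\square$$

### 2.3 Objectives of Degree at Least Three

A non-constant polynomial in $n\ge2$ variables is *indecomposable* if it is not of the form $\varphi(u(x))$ for complex polynomials $\varphi,u$ with $\deg\varphi\ge2$. A generic polynomial of any given degree is indecomposable. We use two classical facts.

- If $f$ is indecomposable, then $f-\lambda$ is irreducible over $\mathbb C$ for all but finitely many $\lambda$ (see [5, Section 1]).
- If an irreducible real polynomial takes both signs on $\mathbb R^n$, then it divides every polynomial that vanishes on its real zero set [4, Theorem 4.5.1].

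**Theorem 3** *Let $r\ge3$.*
1. *Every indecomposable $f$ of degree $r$ in $n\ge2$ variables has a gap for some explicitly bounded finite set of quadratic constraints.*
2. *For $m\ge r^2+r+1$, some objective of degree $r$ has a gap on the $m$-cube, and some has a gap on the simplex with $m$ vertices.*

*Proof* We first show that the functional required by Theorem 2 exists whenever
$$f\text{ is irreducible and divides every }p\in\mathbf R_{r+1}[x]\text{ that vanishes on }Z. \tag{4}$$
A tight pair has $\deg(qh)\le r+1$ and $\deg h\le(r+2)/2<r$. By (4), $q$ is then a positive multiple of $f$, and $\deg h\le1$. Multiplication by the leading form of $f$ is injective on quadratic forms. We can therefore choose $N$ vanishing on $\mathbf R_{r+1}[x]$ with $N(f\cdot x^TAx)=\operatorname{tr}A$ for symmetric $A$. This $N$ is positive on all non-trivial tight pairs.

For part 1, subtract a constant so that $f$ is irreducible and takes both signs. Then (4) holds for its whole real zero set. Since $\mathbf R_{r+1}[x]$ has finite dimension, (4) holds for a finite subset $Z$. Take a closed ball $B$ about the origin whose interior contains $Z$ and a point where $f>0$. Apply Theorem 2 to $X=B\cap\{f\ge0\}$ to obtain $\gamma$.

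Cover the compact set $B\cap\{f\le-\gamma/2\}$ by finitely many open balls contained in $\{f<0\}$. Let $G$ require that $x$ lie in $B$ and outside these balls. Then $G\subset\mathcal P_2(X)\subseteq\mathcal P_{r-1}(X)$, so $\nu_\infty\le-\gamma$, whereas $\rho\ge-\gamma/2$.

For part 2, take $f=x_2-x_1^r$, $Z=\{(t,t^r):t=0,\dots,r^2+r\}$, and $X=\operatorname{conv}Z$. By convexity of $t^r$ on $t\ge0$, we have $\min_Xf=0$. If $p\in\mathbf R_{r+1}[x]$ vanishes on $Z$, then $p(t,t^r)$ has more than $r^2+r$ roots and is identically zero. Thus (4) holds, and $f$ has a gap on the polygon $X$. Now apply Lemma 2. □

### 2.4 When the Limit Is Exact

The next theorem shows where the preceding results stop. It concerns the best choice of inequalities, and does not assert that a particular selection rule finds them. For $r=2$, case (a) is the counterpart for DIGS-A of the convergence theorem in [13].

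**Theorem 4** *Let $G$ be explicitly bounded. Then $\nu_\infty(f,G)=\rho$ in each of the following cases:*

*(a) $\deg f<r$;*

*(b) $r=2$ and $f$ is concave;*

*(c) $r=2$ and $G$ contains both $R^2-\|x\|^2$ and its negative.*

Let $2k$ be the largest even integer not exceeding $r+2$, and let $H=\{R^2-\|x\|^2\}\subset\mathcal D_G$. Induction on $|\alpha|$ gives
$$R^{2|\alpha|}-x^{2\alpha}\in\mathcal K_H^{2|\alpha|}. \tag{5}$$
Adding the squares $(x^\alpha\pm x^\beta)^2$, we obtain the standard consequence
$$\text{for each }p\in\mathbf R_{2k}[x]\text{ there is a constant }C\text{ with }C-p\in\mathcal K_H^{2k}. \tag{6}$$
In particular, 1 is an interior point of $\mathcal D_G$.

**Lemma 4** *Let $G$ be explicitly bounded, and let $Q$ be the topological closure of $\mathcal D_G$.*
1. *$Q$ is stable, and $\nu_\infty(f,G)=\max\{\lambda:f-\lambda\in Q\}$.*
2. *If $q\in Q$, $\deg q<r$, and $v$ is affine with $1-v^2\in Q$, then $q(1\pm v)\in Q$.*

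*Proof*
1. Since 1 is interior to $\mathcal D_G$, we have $q+\epsilon\in\mathcal D_G$ for all $q\in Q$ and $\epsilon>0$. This gives the formula for $\nu_\infty$. Let $p=\sum q_ih_i^2\in\mathcal K_Q^{r+2}\cap\mathbf R_r[x]$. By (6), for a suitable $C$ and every $\epsilon>0$,
$$p+\epsilon C=\sum(q_i+\epsilon)h_i^2+\epsilon\Big(C-\sum h_i^2\Big)\in\mathcal D_G .$$
Hence $p\in Q$.

2. Let $u=tv$ with $0<t<1$. Let $\xi\ge0$ be least such that both polynomials $q(1\pm u)+\xi$ lie in $Q$. The identity
$$\begin{aligned}2q(1\pm u)+(1+t^2)\xi={}&\tfrac12(1-u)^2\big(q(1+u)+\xi\big)+\tfrac12(1+u)^2\big(q(1-u)+\xi\big)\\&+(1\pm u)^2q+\xi t^2(1-v^2)\end{aligned}$$
and stability give $\xi\le(1+t^2)\xi/2$. Thus $\xi=0$. Now let $t\to1$. □

*Proof of Theorem 4* Let $Q$ be as in Lemma 4. The linear functionals $Y$ on $\mathbf R_r[x]$ with $Y\ge0$ on $Q$ and $Y(1)=1$ form a non-empty compact set. By conic duality,
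$$\phi(c):=\nu_\infty(f+c^Tx,G)=\min_YY(f+c^Tx),\qquad q_c:=f+c^Tx-\phi(c)\in Q .$$
The function $\phi$ is finite and concave, so it is differentiable on a dense set. By continuity, it suffices to prove $\phi(c)=\min_S(f+c^Tx)$ at a point $c$ of differentiability.

Fix such a $c$ and a minimizer $Y$, and put $a_i=Y(x_i)$. By (6), stability, and the M. Riesz extension theorem, $Y$ extends to a functional on $\mathbf R_{2k}[x]$ that is non-negative on $\mathcal K_Q^{2k}$.

Call a polynomial $u$ a *weight* if $Y(q_{c'}u)\ge0$ for all $c'$, with equality at $c'=c$. Differentiating at $c$ gives $Y((x_i-\partial_i\phi(c))u)=0$. The weight $u=1$ yields $\nabla\phi(c)=a$. Hence
$$Y((x_i-a_i)u)=0\quad\text{for every weight }u. \tag{7}$$

In case (a), both $1\pm x_i/R$ are weights. Indeed, Lemma 4 gives the inequalities, and the two values at $c'=c$ sum to $2Y(q_c)=0$.

In cases (b) and (c), we show that both $(1\pm x_i)^2$ are weights. The form $\ell\mapsto Y(q_c\ell^2)$ on affine functions is positive semidefinite and vanishes at $\ell=1$. So $Y(q_c\ell)=0$ for all affine $\ell$, and we only need $Y(q_cx_i^2)=0$.

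- In case (b), write $q_c=\ell_0-\sum_{j\ge1}\ell_j^2$ with affine $\ell_j$. Then $0\le Y(q_c^2)=-\sum_{j\ge1} Y(q_c\ell_j^2)\le0$. The Cauchy–Schwarz inequality gives $Y(q_cx_i^2)=0$.
- In case (c), $q_c$ is a difference of sums of squares of affine functions, so $Y(q_c(R^2-\|x\|^2))=0$. The non-negative numbers $Y(q_cx_i^2)$ therefore sum to zero.

In all three cases, (7) now gives $Y((x_i-a_i)^2)=0$. By (5), $Y((x_i-a_i)^2x^{2\alpha})=0$ for $|\alpha|<k$. By Cauchy–Schwarz, $Y((x_i-a_i)x^{\alpha+\beta})=0$ for such $\alpha$ and $|\beta|\le k$. Thus $Y$ is evaluation at $a$. It follows that $a\in S$ and $\phi(c)=f(a)+c^Ta$. □

*Remark 1* Examples 1–4 of [9] have linear objectives, and Example 5 lies on a sphere. Their limits are exact by Theorem 4, so those experiments could not reveal the gaps found here.

*Remark 2* For explicitly bounded $G$, both $\nu_\infty$ and $\rho$ are finite concave functions of $f$, and hence continuous. Every gap in this paper therefore persists under small perturbations of the objective.

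## 3 The Special Case of Quadratic Programs

Throughout this section $r=2$.

### 3.1 The Simplex

Minimizing a quadratic over the full-dimensional simplex with $m$ vertices is the standard quadratic program in $m$ variables, with one variable eliminated.

**Theorem 5** *The limit is exact for all quadratic objectives on the simplex with $m$ vertices if and only if $m\le4$.*

The negative part rests on a planar example.

**Proposition 1** *The objective $x_1x_2$ has a gap on some pentagon.*

*Proof* For $0<\eta\le1/8$, put
$$z_1=(\eta,4\eta),\quad z_2=(2\eta,2\eta),\quad z_3=(4\eta,\eta),\qquad X=\operatorname{conv}\{z_1,z_2,z_3\}+\mathbb R^2_+ .$$
The polyhedron $X$ has four edges. The polynomial $f=x_1x_2-4\eta^2$ is non-negative on $X$ and vanishes at each $z_i$.

Let $W\subset X$ be the disc of radius $1/2$ about $w=(1,1)$, and give $\omega$ total mass $1/2$. This fixes the constant $T$ of Lemma 3, independently of $\eta$. With $A=(1,\eta)$ and $B=(\eta,1)$, both in $X$, set
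$$\Lambda=M(\delta_{z_1}+\delta_{z_2}+\delta_{z_3})+\delta_A+\delta_B+\epsilon\tau .$$

*Step 1.* We choose $\epsilon,\eta,M$, in this order, so that $\Lambda(f)<0$ and
$$\Lambda_\theta(\ell h^2)>0\qquad\text{for }\|\theta\|\le T,\ \ 0\ne\ell\in\mathcal P_1(X),\ \ 0\ne h\in\mathbf R_1[x]. \tag{8}$$

Normalize $\ell$ and $h$ to unit norm. Call the pair *degenerate* if $\ell h$ vanishes at all three $z_i$. These points are not collinear, so one factor vanishes at two of them and the other at the third. Both constant terms are then $O(\eta)$. The first factor has linear part proportional to $2x_1+x_2$, $x_1+x_2$, or $x_1+2x_2$.

Any limit of degenerate pairs as $\eta\to0$ therefore consists of two non-zero linear forms, one of which vanishes at neither $(1,0)$ nor $(0,1)$. Their product is non-zero at one of these two points. Since $\ell h^2\ge0$ at $A$ and $B$, there are $c_0,\eta_0>0$ such that
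$$(\ell h^2)(A)+(\ell h^2)(B)\ge c_0$$
for all degenerate pairs and all $\eta\le\eta_0$.

Choose $\epsilon>0$ so that $(\delta_A+\delta_B+\epsilon\tau)_\theta(\ell h^2)>0$ for all these pairs and all $\|\theta\|\le T$. Next choose $\eta\le\eta_0$ so that
$$\Lambda(f)=2(\eta-4\eta^2)-\epsilon(\tfrac12-2\eta^2)<0 .$$
On the compact set of normalized triples $(\theta,\ell,h)$, the coefficient of $M$ in $\Lambda_\theta(\ell h^2)$ is non-negative. It vanishes only for degenerate pairs, where the remaining terms are positive. Hence (8) holds for large $M$.

*Step 2.* For large $j$, the pentagon $X_j=X\cap\{x_1+x_2\le j^2\}$ contains the support of $\Lambda$. Put $Q_j=Q(X_j,\Lambda)$. Then $\mathcal P_1(X_j)\subseteq Q_j$ for large $j$. Indeed, a violation has $\|\theta\|\le T$ by Lemma 3, and a limit of normalized violations would contradict (8) with $h=1$.

Let $p^{[4]}$ be the homogeneous quartic part of $p$, and define
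$$N(p)=\int_0^1p^{[4]}(t,1-t)\,dt .$$
Evaluating $p$ at $w+(j^2-2)(t,1-t)\in X_j$ shows that, for a constant $C$ and large $j$,
$$N(p)\ge-C\|p\|/j^2\qquad\text{for }p\in\mathcal P_4(X_j). \tag{9}$$

We claim that (2) holds with $N'=jN$ for all large $j$. Otherwise, as in the proof of Theorem 2, there are normalized triples $(\theta_j,q_j,h_j)\to(\theta,q,h)$, with $\|\theta_j\|\le T$, $q_j\in Q_j$ and $\deg(q_jh_j^2)\le4$, such that
$$\Lambda_{\theta_j}(q_jh_j^2)+jN(q_jh_j^2)<0. \tag{10}$$
Here $q\in\mathcal P_2(X)$. By (9), $\Lambda_\theta(qh^2)\le0$. Dividing (10) by $j$ gives $N(qh^2)\le0$.

Since $qh^2\ge0$ on $X$, its quartic part is non-negative on $\mathbb R^2_+$, and must therefore vanish. So $\deg(qh^2)\le3$. Now (8) rules out $\deg q\le1$. Hence $\deg q=2$ and $h$ is constant.

For large $j$ we may thus rescale so that $h_j=1+\beta_j^T(x-w)$ with $\beta_j\to0$. The quadratic part of $q$ is non-zero and non-negative on $\mathbb R_+^2$, so $\beta\mapsto N(q\cdot(\beta^Tx)^2)$ is positive definite. By part 2 of Lemma 3, the left side of (10) is at least $(cj-O(1))\|\beta_j\|^2$ for some $c>0$. This is non-negative for large $j$, a contradiction.

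Thus $Q_j$ is stable for large $j$, and
$$\nu_\infty(f,X_j)\le\Lambda(f)/\Lambda(1)<0=\min_{X_j}f .\qquad\square$$

*Proof of Theorem 5* For $m\ge5$, combine Proposition 1 with Lemma 2.

For $m\le4$, write $f-\rho=\ell^TA\ell$, where $\ell$ is the vector of barycentric coordinates. The symmetric matrix $A$ is copositive. Diananda [6] proved that a copositive matrix of order at most four is the sum of a positive semidefinite matrix and an entrywise non-negative matrix. By (1) and Lemma 4, applied with $v=2\ell_j-1$, every product $\ell_i\ell_j$ lies in the closure of $\mathcal D_G$. Hence so does $f-\rho$. □

### 3.2 The Cube

**Theorem 6** *The limit is exact for all quadratic objectives on $[-1,1]^n$ if and only if $n\le2$. On $[-1,1]^3$ there is a gap for*
$$f=1+x_1x_2+x_1x_3+x_2x_3 .$$

The inequality $f\ge0$ is one of Padberg's triangle inequalities [17]. It follows from
$$2f=(1+x_1)(1+x_2)(1+x_3)+(1-x_1)(1-x_2)(1-x_3). \tag{11}$$

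*Proof* For $n\le2$, the cube has at most four facets, so Theorem 5 and Lemma 2 give exactness. The 3-cube is a section of every larger cube. It therefore suffices to apply Theorem 2 to $f$ on $X=[-1,1]^3$.

For $i\ne j$, the polynomial $f$ vanishes on the line $L_{ij}=\{x_i=1,\ x_j=-1\}$. Let $Z$ be the union of the six edges of the cube on these lines. The lines form two families,
$$\{L_{12},L_{23},L_{31}\}\quad\text{and}\quad\{L_{21},L_{32},L_{13}\}.$$
In projective space, lines of the same family are skew and lines of different families meet. Three pairwise skew lines lie on a unique quadric. So a quadratic that vanishes on either family is a scalar multiple of $f$.

Below, $i,j,k$ denote distinct indices. Define
$$N(x_i^2x_jx_k)=2,\qquad N(x_i^2x_j^2)=-3,$$
and let $N$ vanish on all other monomials. Direct expansion gives
$$\begin{gathered}N(f^2)=3,\qquad N\big(f\cdot(\beta^Tx)^2\big)=\|\beta\|^2+(\beta_1+\beta_2+\beta_3)^2,\\ N\big(-x_i^2(x_j+x_k)^2\big)=2.\end{gathered} \tag{12}$$

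Let $(q,h)$ be a non-trivial tight pair. On each of the six lines, $q$ or $h$ vanishes identically. If $\deg h=2$, then $q$ is a positive constant and $h$ is a multiple of $f$. If $q$ is a multiple of $f$, then the multiple is positive and $\deg h=1$. In both cases (12) gives $N(qh^2)>0$.

In the remaining case, $h$ is affine and $q$ is not a multiple of $f$. Then $h$ vanishes on exactly one line from each family, and $q$ vanishes on the other four lines. Up to scaling, $h$ is one of the nine polynomials in the following table. The polynomial $g$ beside it vanishes on the other four lines.

| $h$ | $g$ | quartic part of $gh^2$ |
|---|---|---|
| $1+x_i$ | $(1+x_j)(1+x_k)$ | $x_i^2x_jx_k$ |
| $1-x_i$ | $(1-x_j)(1-x_k)$ | $x_i^2x_jx_k$ |
| $x_j+x_k$ | $1-x_i^2$ | $-x_i^2(x_j+x_k)^2$ |

Let $L$ be one of the two lines on which $h$ vanishes. At the midpoint of its edge we have $g>0$ and $q\ge0$. Choose $b\ge0$ so that $q-bg$ vanishes there. This quadratic also vanishes at the two projective points where $L$ meets the remaining lines of the opposite family. It therefore vanishes on $L$, and hence on the whole family of $L$. So $q=af+bg$ for some $a$.

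At one of the vertices $\pm(1,1,1)$ we have $g=0$ and $f=4$, so $a\ge0$. Also $b>0$, because $q$ is not a multiple of $f$. Finally $N(gh^2)=2$ in each row of the table, and so $N(qh^2)\ge2b>0$. □

*Remark 3* Adding all pairwise products of the bound constraints to $G$ does not reduce the gap. By Lemma 4 they already lie in the closure of $\mathcal D_G$, which is stable.

### 3.3 Classification of Quadratic Objectives

**Theorem 7** *Let $r=2$ and $f\in\mathbf R_2[x]$.*
1. *The limit is exact for every explicitly bounded $G\subset\mathbf R_2[x]$ if and only if $f$ is concave.*
2. *The limit is exact on every polytope in $\mathbb R^n$ if and only if $f$ is convex or concave.*

*Proof* Theorem 4 covers concave objectives in both parts.

If $f$ is not concave, choose affine coordinates in which $f(x_1,0,\dots,0)=x_1^2+c$. Impose the constraints of Theorem 1 on $x_1$, together with $\pm x_i\ge0$ for $i\ge2$. This system is explicitly bounded, by the identity in (1). It has a gap by Theorem 1 and Lemma 1. This proves part 1.

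If $f$ is convex and $x^*$ minimizes it on a polytope $P$, then $f-\rho$ is a sum of squares plus $\nabla f(x^*)^T(x-x^*)\in\mathcal P_1(P)$. Hence $\nu_0=\rho$. If $f$ is neither convex nor concave, then its restriction to some affine plane is $x_1x_2+c$ in suitable coordinates. Place the pentagon of Proposition 1 in that plane and apply Lemma 1. □

## 4 Conclusion

We studied the best bound available to DIGS-A over all choices of generated inequalities. Under explicitly bounded constraints, this bound is exact when the objective has lower degree than the inequalities. At equal degree it can fail for every $r\ge2$, even on cubes and simplices. For $r=2$ we identified exactly the dimensions and the objectives for which it does so.

The results also show that the formulation matters. Minimizing a new variable $t$ subject to $t\ge f(x)$ and a sufficiently large bound on $t^2$ leaves both $\rho$ and $r$ unchanged. By Theorem 4, this reformulation removes every gap described here. On the 3-cube, identity (11) shows that multiplying quadratic inequalities by linear constraints would also recover the triangle inequality.

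Several questions remain. Apart from Theorem 1, our gaps come from compactness arguments, and we have not estimated their size. For $r\ge3$ we have not classified the decomposable objectives. The specialized schemes DIGS-A$^+$ and DIGS-B of [9] use other multipliers, and our results do not cover them.
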